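# External Validity: From Transport Formulas to Rounds of Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transport formula combines an experiment in one population with an observational study in another, and it often passes back and forth between the two. This paper asks how much of that alternation is unavoidable. We define the *depth* of a selection diagram, a number computable in polynomial time. We show that it is exactly the number of turns that two analysts, one holding each study, need in order to estimate the target effect from a bounded number of exchanged records. If the variables are $\ell$ bits long and one turn is withheld, messages must grow from $O(\ell)$ bits to $\Omega(\ell^2)$ bits for estimating a single probability, and to $2^{\Omega(\ell)}$ bits for drawing a single outcome. This holds in every diagram, and in a broad class of diagrams the bound for estimation is exponential too. As a consequence, a modified form of the recursion of Pearl and Bareinboim is complete and produces nested transport formulas with the fewest possible factors.

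*Key words and phrases:* Transportability, selection diagrams, causal effects, federated inference, communication complexity.

## 1. Introduction: Licenses vs. Exchanges

Evidence is rarely held by those who need it. A trial is run in one place, a decision is made in another, and the two sets of data may never be brought together. The usual remedy is publication: the experimenter writes a report once, and each reader adapts it to local conditions.

The theory of transportability says when such an adaptation is legitimate. Pearl and Bareinboim (2014), henceforth PB, encode differences between populations in a selection diagram and derive formulas that combine the two studies. Their recursive procedure (PB, Theorem 3) gives these formulas a distinctive shape. Their equation (3.1) has two factors, (5.9) has three and (5.10) has four, and the factors come *alternately* from the two populations. Read as instructions, the formulas describe a conversation in which each side waits for the other before it can proceed.

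Is the conversation necessary? A better derivation might flatten the formula. Failing that, a well-chosen summary of one study might carry everything the other side will need. We determine, for every selection diagram, how far either kind of shortening can go. The answer is a graphical quantity, the depth. With that many turns, the analysts need only pass along a few partly filled synthetic records. With fewer, no method achieves comparable economy.

Earlier work settles whether a transport formula exists. Bareinboim and Pearl (2012, 2013) showed that the recursion of PB is incomplete and replaced it with a complete algorithm, which Lee, Correa and Bareinboim (2020) extended to general collections of studies. These algorithms assume that all the distributions are in one place. Rahman, Jordan and Kocaoglu (2024) showed how to sample an identifiable effect by chaining conditional models, and our upper bound uses the same idea. Federated causal inference does keep the data apart, and many of its methods exchange summaries only once. A recent survey lists the formal analysis of its communication trade-offs among the open problems (Guo et al., 2026). We know of no earlier result relating a causal diagram to the number of rounds it requires.

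In communication complexity, the value of an extra round is well known from *pointer chasing* (Papadimitriou and Sipser, 1984; Nisan and Wigderson, 1993; Mao, Yang and Zhang, 2024). That problem readily yields *some* diagrams that need many rounds. It does not give the number for an arbitrary diagram, because confounding can spread the information one analyst lacks over several variables that meet only at the outcome. We handle this by passing additive shares through the diagram. Our bound for estimation uses a chain of linear maps, a problem that Langberg et al. (2019) analyzed, also by an entropy induction, for players arranged on a line.

Section 2 collects the tools we need, and Section 3 introduces the question through three examples. Section 4 defines exchanges and depth and shows that depth many turns suffice. Section 5 shows that they are necessary. Two communication bounds that involve no causal notions are proved in the Appendix.

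## 2. Preliminaries: Selection Diagrams and C-Factors

### 2.1 Models and data

Let $G$ be an acyclic causal diagram on observed variables $V$ with finite domains. In a model with diagram $G$, each variable is a function of its parents and of some exogenous variables. The exogenous variables are mutually independent, and two observed variables may share one only if a bidirected arc joins them.

A *selection diagram* $D$ consists of $G$ and the set $S\subseteq V$ of variables that receive a selection arrow. Let $M$ and $M^*$ be models for the source population $\Pi$ and the target population $\Pi^*$. The pair *fits* $D$ if:

1. both models have diagram $G$ and the same domains;
2. each variable outside $S$ has the same function in both, and its exogenous arguments have the same law;
3. the observational distributions $P$ and $P^*$ are strictly positive.

The *data of $\Pi$* are $P$ and all interventional distributions of $M$. The *data of $\Pi^*$* are $P^*$ alone.

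Fix disjoint sets $X$ and $Y\neq\emptyset$. The effect $P^*(y\mid do(x))$ is *transportable* if, whatever the domains, any two pairs that fit $D$ and have the same data agree on it.

### 2.2 C-factors

For $W\subseteq V$, the *c-components* of $W$ are the connected components of the induced graph $G[W]$ under bidirected arcs. Write $Q[W]=P(w\mid do(v\setminus w))$ and $Q[\emptyset]=1$, and define $Q^*$ likewise. We use two facts due to Tian and Pearl (2002).

**(F1)** $Q[W]=\prod_C Q[C]$, where $C$ ranges over the c-components of $W$, and each $Q[C]$ is computable from $Q[W]$.

**(F2)** If $B\subseteq W$ contains all its ancestors in $G[W]$, then $Q[B]=\sum_{w\setminus b}Q[W]$.

Directly from the definition, $Q^*[W]=Q[W]$ whenever $W\cap S=\emptyset$.

Let $C$ be connected by bidirected arcs. Starting from $T=V$, alternately replace $T$ by the ancestors of $C$ in $G[T]$ and by the c-component of $T$ that contains $C$. (Every variable counts as its own ancestor.) The limit $F(C)$ is the *hull* of $C$, in the terminology of Akbari, Etesami and Kiyavash (2022). It is connected by bidirected arcs, and each of its members has a directed path to $C$ inside it. By (F1) and (F2), $Q^*[F(C)]$ is computable from $P^*$.

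Finally, let $H$ be the set of ancestors of $Y$ in $G[V\setminus X]$, and let $\operatorname{an}(\cdot)$ denote ancestors in $G[H]$. Call $A\subseteq H$ *closed* if $\operatorname{an}(A)=A$. For closed $A$, (F2) gives

$$P^*(a\mid do(x))=Q^*[A]. \tag{2.1}$$

## 3. Conversations Across Populations: Motivating Examples

**Example 1.** Let the edges be $Z\to X\to Y$, $Z\to Y$ and $X\leftrightarrow Y$, with $S=\{Z\}$. Think of $Z$ as a long medical history. The transport formula is

$$P^*(y\mid do(x))=\sum_z P(y\mid do(x),z)\,P^*(z). \tag{3.1}$$

The target analyst can draw a few hundred histories from $P^*(z)$ and send them to the experimenter, who averages the corresponding $z$-specific effects. The number of histories needed does not depend on their length. If the experimenter must speak first and only once, the obvious course is to publish the effect for every possible history. Although (3.1) is a single sum, its cost appears to depend on who speaks first.

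**Example 2.** Let the edges be $X\to W\to Z\to Y$, $X\to Y$, $X\leftrightarrow W$ and $X\leftrightarrow Y$, with $S=\{Z\}$. The formula has the shape of PB's equation (5.9):

$$P^*(y\mid do(x))=\sum_z P(y\mid do(x),z)\sum_w P^*(z\mid w)\,P(w\mid do(x)). \tag{3.2}$$

Here the source draws $w$, the target draws $z$ and the source draws $y$. Both experimental factors come from the same trial, so one might hope to consult that trial only once.

**Example 3.** Let the edges be $X\to W_1\to Z_1\to Y$, $W_2\to Z_2\to Y$ and $X\leftrightarrow W_2\leftrightarrow W_1$, with $S=\{Z_1,Z_2\}$. The target can identify the effect of $X$ on $Z_1$, and also on $Z_2$, with no help. It lacks only the dependence between $W_1$ and $W_2$ under treatment. Could the target do its work first and let the source correct for that dependence afterward?

We shall see that all three shortcuts are costly. Example 3 shows that the reason need not lie along any single causal path.

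## 4. Formalizing the Depth of Transport

### 4.1 Exchanges

We use the two-party model of Yao (1979). Each population has an analyst who knows its data exactly. Both analysts know $D$, the domains, the treatment value $x$ and an outcome event $E$. They share random coins and have unlimited computing power.

**Definition 1 (Exchange).** Let $p\in\{\Pi,\Pi^*\}$. In an *$r$-turn exchange of width $c$ ending with $p$*, the analysts take alternate turns. In each of the first $r-1$ turns, the speaker sends a string of $c$ bits. In turn $r$, the analyst of $p$ announces an output.

- The exchange *$\varepsilon$-estimates* the effect if, with probability at least $3/4$, the output is within $\varepsilon$ of $P^*(Y\in E\mid do(x))$.
- It *simulates* the effect if the output is a value of $Y$ whose law is within total variation distance $1/4$ of $P^*(y\mid do(x))$.

Either requirement must hold for all pairs that fit $D$ and have the given domains.

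We measure size by a number $\ell$ such that each variable has at most $2^\ell$ values. A *record*, meaning one value of $V$, then takes at most $|V|\ell$ bits. A report that is published once and read in the target is a two-turn exchange ending with $\Pi^*$.

### 4.2 Depth: definitions and examples

**Definition 2 (Hidden component).** A c-component $C$ of a closed set is *hidden from $\Pi$* if $C\cap S\ne\emptyset$. It is *hidden from $\Pi^*$* if $F(C)\neq C$. For closed $A$, put

$$\Phi_p(A)=\operatorname{an}\Big(\bigcup\{C: C\text{ is a c-component of }A\text{ hidden from }p\}\Big).$$

The set $\Phi_p(A)$ is a closed subset of $A$. Once its values are supplied, population $p$ can fill in the rest of $A$.

**Lemma 1.** *Let $A$ be closed and $B=\Phi_p(A)$. Then $P^*(a\mid do(x),b)$ is computable from the data of $p$. If $p=\Pi$, it equals $P(a\mid do(x),b)$.*

*Proof.* Let $C$ range over the c-components of $A$. By (F1), $Q^*[B]=\prod_C Q^*[C\cap B]$. Since $B$ is closed, (F2) applies to $C\cap B\subseteq C$. Together with (2.1), this gives

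$$P^*(a\mid do(x),b)=\prod_{C\not\subseteq B}\frac{Q^*[C]}{\sum_{c\setminus b}Q^*[C]}.$$

No $C$ in this product is hidden from $p$. If $p=\Pi^*$, each $Q^*[C]=Q^*[F(C)]$ is computable from $P^*$. If $p=\Pi$, each $Q^*[C]$ equals $Q[C]$, and the same calculation in $M$ identifies the product as $P(a\mid do(x),b)$. ∎

**Definition 3 (Depth).** Let $\bar p$ be the population other than $p$, and set

$$A_0=H,\quad A_1=\Phi_p(A_0),\quad A_2=\Phi_{\bar p}(A_1),\quad A_3=\Phi_p(A_2),\ \dots \tag{4.1}$$

The *depth at $p$*, written $d_p$, is the least $i$ with $A_i=\emptyset$, or $\infty$ if there is none. The *depth* of the effect is $d=\min(d_\Pi,d_{\Pi^*})$.

The sets in (4.1) decrease, and they are constant once two successive steps remove nothing. Both depths are therefore computable in polynomial time.

This recursion modifies Theorem 3 of PB. The operator $\Phi_\Pi$ makes a canonical choice of the $S$-admissible set in their second condition. The operator $\Phi_{\Pi^*}$ replaces their first and third conditions by a single step, in which a conditional effect is identified in the target.

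**Theorem 1.** *Suppose $d_p<\infty$. Then the effect is transportable, with formula*

$$P^*(y\mid do(x))=\sum_{h\setminus y}\ \prod_{i=0}^{d_p-1}P^*(a_i\mid do(x),a_{i+1}), \tag{4.2}$$

*whose even-numbered factors are computable in $p$ and whose odd-numbered factors are computable in $\bar p$. For every $r\ge d_p$, there are $r$-turn exchanges ending with $p$ that simulate the effect exactly with width $|V|\ell$, and that $\varepsilon$-estimate it with width $\lceil\varepsilon^{-2}\rceil|V|\ell$.*

*Proof.* The formula follows from the chain rule and Lemma 1. To simulate, the analysts draw $a_{d_p-1},\dots,a_0$ in that order, each from the corresponding factor, and pass the growing record between them. Any surplus turns at the start are idle.

To estimate, they complete $\lceil\varepsilon^{-2}\rceil$ independent records in parallel and report the frequency of $E$. Its variance is at most $\varepsilon^2/4$, so Chebyshev's inequality applies. ∎

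**Example 4.** In Example 1, $\{Z\}$ is hidden from the source and $\{Y\}$ from the target, so $(d_\Pi,d_{\Pi^*})=(2,3)$. In Example 2 the depths are $(3,4)$.

In Example 3, $\{W_1,W_2\}$ is hidden from the target, although neither of its singletons is. The sequence for $p=\Pi$ is

$$H,\quad\{W_1,W_2,Z_1,Z_2\},\quad\{W_1,W_2\},\quad\emptyset,$$

and the depths are $(3,2)$.

## 5. The Number of Turns: A Graphical Criterion

Call $D$ *serial* if each c-component of $H$ is totally ordered by ancestry in $G[H]$. This holds, in particular, when every bidirected arc has an endpoint in $X$. Examples 1 and 2 are serial and Example 3 is not.

**Theorem 2.** *Let $D$ be any selection diagram and let $1\le r<d_p$. There is a constant $\kappa>0$ such that, for every sufficiently large $\ell$, each of the following holds for some choice of $x$, $E$ and domains of size at most $2^\ell$.*

1. *Every $r$-turn exchange ending with $p$ that simulates the effect has width at least $2^{\kappa\ell}$.*
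2. *Every $r$-turn exchange ending with $p$ that $\frac14$-estimates the effect has width at least $\kappa\ell^2$.*
3. *If $D$ is serial, the bound in part 2 improves to $2^{\kappa\ell}$.*

Theorems 1 and 2 give the criterion: **a bounded number of records suffices in $r$ turns ending with $p$ if and only if $r\ge d_p$.**

To prove Theorem 2, we plant a computation in the diagram so that each of its stages is hidden from the analyst who speaks at that stage.

### 5.1 Planting a computation

**Definition 4 (Ladder).** A *ladder* of height $r$ consists of nonempty families $\mathcal K_1,\dots,\mathcal K_r$ and maps $\nu_1,\dots,\nu_r$. Each $\mathcal K_j$ is a family of c-components of one closed set. With $L_j=\bigcup\mathcal K_j$ and $L_{r+1}=Y$, the map $\nu_j:L_j\to L_{j+1}$ must satisfy $v\in\operatorname{an}(\nu_j(v))$.

A *slot* of level $j\le r$ is a pair $(j,v)$ with $v\in L_j$. An *array* $R$ assigns a vector $R_{j,v}\in\mathbb F_2^m$ to each slot. Let $R^-_{j,v}$ be the restriction of $R$ to those lower slots that iteration of the maps $\nu$ carries to $(j,v)$. For fixed $j$, these restrictions partition the part of $R$ below level $j$.

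Give each slot a function $\varphi_{j,v}$ of $R^-_{j,v}$, with values in $\mathbb F_2^m$. At level 1 these functions are constants. The array is *valid* if

$$\sum_{v\in K}R_{j,v}=\sum_{v\in K}\varphi_{j,v}(R^-_{j,v})\qquad\text{for all } j\le r,\ K\in\mathcal K_j. \tag{5.1}$$

**Lemma 2.** *Fix a ladder and $m\geq1$. There are domains of at most $2r|V|m$ bits, a value $x$ and a map $y\mapsto R(y)$ from outcomes to arrays such that each choice of the functions $\varphi$ yields a pair fitting $D$ with these properties:*

1. *If $K\in\mathcal K_j$ is hidden from a population, the data of that population do not depend on the functions $\varphi_{j,v}$, $v\in K$.*
2. *$P^*(R(Y)\text{ is valid}\mid do(x))\ge 7/8$.*

*Proof.* Each variable will be a tuple of registers. A variable that receives no register is an independent fair coin. To *scramble* a vector register is to replace its value by an independent uniform vector, using noise private to its variable.

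*Shares and copies.* For each slot $(j,v)$, choose a directed path in $G[H]$ that starts at $v$, visits $\nu_j(v),\nu_{j+1}\nu_j(v),\dots$ and ends in $Y$. Each vertex on the path gets a vector register for that slot. The first register is the *share*, and each later one copies its predecessor. The final registers of all the paths form $R(Y)$. Observe that $v$ holds a register for every slot in $R^-_{j,v}$.

For each $K\in\mathcal K_j$, choose a spanning tree of bidirected arcs in $K$ and put an independent uniform vector $U_e$ on each of its arcs. Define the share of $(j,v)$ to be

$$\varphi_{j,v}(\text{the registers at }v\text{ for }R^-_{j,v})+\sum_{e\ni v}U_e. \tag{5.2}$$

Registers within a variable are computed in order of level. The masks $\sum_{e\ni v}U_e$ sum to zero over $K$. If any one vertex of $K$ is left out, the remaining masks are independent and uniform, as one sees by rooting the tree at that vertex.

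In addition, every vector register is scrambled independently with a small probability $\eta>0$.

*Hiding from the source.* If $K$ is hidden from $\Pi$, choose $s\in K\cap S$ and always scramble the share of $(j,s)$ in $M$. This is the only kind of difference between $M$ and $M^*$.

*Hiding from the target.* If $K$ is hidden from $\Pi^*$, we add a gate to both models, with separate coins and registers for each $(j,K)$. The gate adapts the parity construction of Shpitser and Pearl (2006).

Let $F=F(K)\supsetneq K$. This set meets $X$. Otherwise $F$ would lie in $\operatorname{an}(K)$, and $K$ could not be a c-component of a closed set.

For each $u\in F\setminus K$, choose a child $u^+\in F$. Following these choices always leads to $K$. Choose $u_0\in F\cap X$ whose path to $K$ meets $X$ nowhere else, and let $v_0\in K$ be the end of that path.

Take a bidirected spanning tree of $F$. On each of its arcs put an independent coin $\beta_e\in\mathbb F_2$ that equals 1 with probability $\eta$. Give each $u\in F\setminus K$ a bit register $B_u$, and define

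$$g_u=\sum_{e\ni u}\beta_e+\sum_{w\in F\setminus K:\ w^+=u}B_w\quad(u\in F),\qquad B_u=g_u\quad(u\in F\setminus K).$$

For $v\in K$, scramble the share of $(j,v)$ whenever $g_v\neq\mathbf 1\{v=v_0\}$. Let $x$ set $B_{u_0}=1$, and $B_u=0$ for the other $u\in F\cap X$.

The gate has two properties.

- Without intervention, summing the equations over $F$ gives $\sum_{v\in K}g_v=0$. Hence at least one share of $K$ is always scrambled.
- Under $do(x)$, if all the coins are 0, a single 1 travels from $u_0$ to $v_0$ and the gate scrambles nothing.

*The pair fits $D$.* Each variable reads only its parents, its private noise and the exogenous variables on its arcs. The two models differ only at members of $S$.

For positivity, root the tree of a gate in $K$. The sums $\sum_{e\ni u}\beta_e$ for $u\in F\setminus K$ then take every pattern of values with positive probability, and the bits $B_u$ are a bijective function of these sums. Independently of the bits, all vector registers are scrambled together with positive probability.

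*Property 1.* Fix a regime, which may be any intervention or none in $M$, or no intervention in $M^*$. Condition on all gate coins. This fixes the bit registers and the decisions of the gates, none of which depend on $\varphi$.

An assignment to the vector registers occurs exactly when each register not intervened on returns its assigned value on being fed the assigned values of the others. By independence of the noise, this probability factors into one term for each copy and one term for the shares of each $(j,K)$. Only the term for $(j,K)$ involves the functions $\varphi_{j,v}$, $v\in K$.

If $K$ is hidden from the population in question, one of its shares is certainly scrambled and the others carry independent uniform masks. The shares of $K$, and hence any subset of them, are then jointly uniform whatever $\varphi$ may be.

*Property 2.* The total number of gate coins and vector registers does not depend on $m$. Let $\eta$ be $1/8$ divided by that number. In $M^*$ under $do(x)$, with probability at least $7/8$, all gate coins are 0 and nothing is scrambled. Every copy is then faithful, and summing (5.2) over $K$ gives (5.1). ∎

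### 5.2 Proof of Theorem 2

Let $p_1,\dots,p_r=p$ be the speakers, and let $A_i$ be the sets in (4.1). Take $\mathcal K_j$ to be the family of c-components of $A_{r-j}$ that are hidden from $p_j$. Then

$$\operatorname{an}(L_j)=A_{r-j+1}\supseteq A_r\neq\emptyset,\qquad L_j\subseteq A_{r-j}=\operatorname{an}(L_{j+1}).$$

So the families are nonempty, maps $\nu_j$ exist, and we have a ladder. Apply Lemma 2 with $m=2n$, the largest even integer not exceeding $\ell/(2r|V|)$.

The data of $p_j$ depend only on the functions at levels of parity opposite to $j$. An exchange therefore gives a protocol for two players, one holding the odd levels and the other the even levels, in which *the speaker of turn $j$ does not hold level $j$*. Call such a protocol *out of step*. The Appendix proves the following two bounds for out-of-step protocols with $r$ turns and width $c$. Their constants depend only on $r$ and $|V|$.

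**Lemma 3.** *Let the functions $\varphi_{j,v}$ be independent and uniformly random. Producing a valid array with probability at least $1/2$ requires $c\ge2^{\Omega(m)}$.*

**Lemma 4.** *Let $z_0\in\mathbb F_2^m$ be the all-ones vector. Let $z_j=T_j(z_{j-1})\in\mathbb F_2^m$ for $j<r$, and let $b=T_r(z_{r-1})\in\mathbb F_2$. The maps $T_j$ are independent, and $T_j$ constitutes level $j$. Guessing $b$ with probability at least $3/4$ requires:*

*(a) $c\geq\Omega(m^2)$, if $T_1,\dots,T_{r-1}$ are uniform linear maps and $T_r(z)=z'^{\top}Nz''$, where $z',z''$ are the two halves of $z$ and $N$ is a uniform $n\times n$ matrix;*

*(b) $c\ge 2^{\Omega(m)}$, if all the $T_j$ are uniformly random functions.*

*Part 1.* Applying $R(\cdot)$ to a simulated outcome gives a valid array with probability at least $7/8-1/4>1/2$. Lemma 3 applies.

*Part 2.* Given an instance of Lemma 4(a), put $\tilde T_j=T_j$ for $j<r$ and $\tilde T_r(z)=(z',Nz'')$. All the $\tilde T_j$ are linear. At level 1, give one slot the constant $\tilde T_1z_0$ and the other slots zero. At level $j>1$, let $\varphi_{j,v}$ apply $\tilde T_j$ to the sum of the level-$(j-1)$ entries of $R^-_{j,v}$.

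By linearity and (5.1), every valid array satisfies

$$\sum_{v\in L_j}R_{j,v}=\tilde T_j\cdots\tilde T_1z_0 .$$

Let $E$ be the event that the two halves of the level-$r$ sum of $R(Y)$ have inner product 1. Then $P^*(Y\in E\mid do(x))$ is within $1/8$ of $b$. Rounding a $\frac14$-estimate recovers $b$, and Lemma 4(a) applies.

*Part 3.* If $D$ is serial, each component in the ladder has a last member, of which all its members are ancestors. Choose any $K_1\in\mathcal K_1$, with last member $w_1$. Having chosen $K_j$ and $w_j$ for $j<r$, choose $K_{j+1}\in\mathcal K_{j+1}$ with $w_j\in\operatorname{an}(K_{j+1})$. Its last member $w_{j+1}$ satisfies $K_j\subseteq\operatorname{an}(w_{j+1})$.

Apply Lemma 2 instead to the ladder with families $\{K_j\}$ and maps $\nu_j\equiv w_{j+1}$ for $j<r$. The slot $(j,w_j)$ now sees the whole preceding level, so linearity is not needed.

Given an instance of Lemma 4(b), let $\varphi_{j,w_j}$ apply $T_j$ to the sum of the preceding level, or to $z_0$ if $j=1$. Pad the output of $T_r$ with zeros, and let all other functions be zero. Let $E$ be the event that the level-$r$ sum has first coordinate 1. As in part 2, a $\frac14$-estimate recovers $b$. ∎

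**Remark.** When $Y$ is a single variable, no other variable reads its registers, so it may be replaced by the indicator of $E$. Parts 2 and 3 therefore hold with a *binary outcome*. In all three parts, $P(x)$ and $P^*(x)$ are bounded below independently of $\ell$, so the growth in cost does not come from the treatment becoming rare.

### 5.3 Consequences for transport formulas

**Corollary 1.** *For either choice of $p$, the effect is transportable if and only if $d_p<\infty$.*

*Proof.* Theorem 1 gives one direction. If $d_p=\infty$, the sequence (4.1) settles at a nonempty set $A$ fixed by both operators. A childless vertex of $G[A]$ then lies in a c-component $K$ of $A$ that is hidden from both populations.

Apply Lemma 2 to the ladder of height 1 with $\mathcal K_1=\{K\}$. Two choices of constants with different sums give the same data. Under $do(x)$ in the target, they give probability at least $7/8$ to disjoint events. ∎

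The resulting test of transportability recovers that of Bareinboim and Pearl (2012). The new point is that a recursion of PB's kind reaches every transportable effect, and does so by the shortest route. To state this, call an identity

$$P^*(y\mid do(x))=\sum_{z_1,\dots,z_{r-1}}k_r(y\mid z_{r-1})\cdots k_2(z_2\mid z_1)\,k_1(z_1)$$

a *nested formula with $r$ factors* if it holds for all domains and all pairs fitting $D$. Here each $z_j$ ranges over the values of a fixed finite list of variables, with repetitions allowed. Each $k_j$ is a probability kernel that may depend in any way on $x$ and on the data of one population.

**Corollary 2.** *The least number of factors in a nested formula for a transportable effect is its depth $d$.*

*Proof.* Formula (4.2) attains $d$ once its outermost factor is summed over $h\setminus y$. Conversely, take any nested formula and merge adjacent factors that come from the same population. Sampling the factors in order simulates the effect in at most $r$ turns with width $O(\ell)$. Theorem 2 gives $r\ge d$. ∎

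**Example 5.** We can now answer the questions of Section 3. In Example 1, a report that serves every possible target must, in the worst case, be exponentially long in the length of a history. Formula (3.2) cannot be rewritten as a nested formula with two factors, by the do-calculus or by any other means. In Example 3, correcting afterward requires a number of records that grows at least linearly in $\ell$.

**Example 6.** Let the edges be $X\to W\to Y$, $X\to Y$ and $X\leftrightarrow W$, with $S=\{Y\}$. The three conditions in Theorem 3 of PB fail, because the effect is not identifiable, a selection arrow enters $Y$, and $X$ is a parent of $Y$. The sequence (4.1) for $p=\Pi^*$ is $\{W,Y\},\{W\},\emptyset$, and it returns

$$P^*(y\mid do(x))=\sum_wP^*(y\mid x,w)\,P(w\mid do(x)).$$

**Example 7.** Take a chain $V_1\to\cdots\to V_k=Y$. Add $X\to V_i$ and $X\leftrightarrow V_i$ for odd $i$, and put $V_i$ in $S$ for even $i$. The odd variables are hidden only from the target and the even ones only from the source, so $d=k$. The diagram is serial. Thus every depth occurs with a single treatment and a single outcome, and at every depth the saving of one turn can carry an exponential cost.

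## 6. Conclusions

A selection diagram determines how many times two populations must be consulted, as well as whether their data can be combined at all. The number is found by peeling the diagram backward from the outcome, and it is known before any data are collected. It tells investigators whether a short published report can serve all future readers, whether the target should write first, or whether a longer exchange must be planned.

Our analysis concerns the worst case over nonparametric models whose distributions are known exactly. The lower bounds apply equally to analysts who hold finite samples. The upper bound leaves aside the error of estimating each factor. Parametric assumptions, or a bound on how far the two populations differ, may permit shorter exchanges.

One quantitative question remains open. The threshold number of turns is exact in every diagram. However, for estimation in nonserial diagrams we have proved only a quadratic penalty below the threshold, and we do not know whether the true penalty is always exponential.

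## Appendix

Logarithms are to base 2, and $\operatorname{Ent}$ denotes Shannon entropy. The *deficiency* of a random element $W$ of a finite set $\Omega$ is $\operatorname{def}(W)=\log|\Omega|-\operatorname{Ent}(W)$. Since the inputs are random, we may fix the players' coins and consider deterministic protocols. We use four standard facts.

**(E1)** If $|B|\le2^{-a}|\Omega|$, then $\Pr(W\in B)\le(\operatorname{def}(W)+1)/a$. Indeed, $\operatorname{Ent}(W)\le1+\log|\Omega|-a\Pr(W\in B)$.

**(E2)** A surjective linear map does not increase deficiency. The deficiencies of the coordinates of a tuple sum to at most the deficiency of the tuple.

**(E3)** If $W\in\mathbb F_2^m$ takes some value with probability $\delta\ge6\cdot2^{-m}$, then $\operatorname{def}(W)\ge\delta\log(\delta2^m/e)\geq\delta$. This is data processing for relative entropy, applied to the indicator of that value.

**(E4)** If the two players' inputs are independent and uniform, they remain independent given the transcript. Given the transcript, any one level has mean deficiency at most the length of the transcript.

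### Proof of Lemma 3

We show that whoever can complete level $j$ must have been told enough to guess the levels below it. The counting step resembles the entropy proof of Chang's inequality (Impagliazzo, Moore and Russell, 2014).

Assume $c\ge1$. Let $\rho_j$ be the greatest probability with which an out-of-step protocol with $j$ turns and width $c$ outputs levels $1,\dots,j$ of an array satisfying (5.1) on those levels. The first speaker knows nothing of level 1, so $\rho_1\le2^{-m}$. We claim that, for $j\ge2$,

$$\rho_j\ge24\cdot2^{-m}\quad\Longrightarrow\quad\rho_{j-1}\ge\frac{\rho_j}{2}\left(\frac{\rho_j^2}{16|V|rc}\right)^{|V|}. \tag{A.1}$$

Take a protocol attaining $\rho=\rho_j$, and let $t$ be its transcript of $j-1$ messages. Regard the level-$j$ functions as tables. Given $t$, they are independent of the output, and their deficiency $\Gamma_t$ has mean at most $rc$.

A *query* consists of some $K\in\mathcal K_j$ and one position $a_v$ in the table $\varphi_{j,v}$ for each $v\in K$. Its value is $\sum_{v\in K}\varphi_{j,v}(a_v)$. Call the query *predictable* at $t$ if some value has conditional probability at least $\rho/4$.

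The output specifies a query and a claimed value for every $K\in\mathcal K_j$. If one of these queries is unpredictable, the conditional probability of success is below $\rho/4$. Also, $\Pr(\Gamma_t>4rc/\rho)\le\rho/4$. Hence, with probability at least $\rho/2$, the protocol succeeds, all its queries are predictable, and $\Gamma_t\le4rc/\rho$.

View queries as incidence vectors over $\mathbb F_2$, indexed by table positions. The values of $k$ linearly independent queries are a surjective linear image of the tables. If these queries are predictable, (E2) and (E3) give $k\rho/4\le\Gamma_t$.

Every predictable query lies in the span of a maximal independent family of predictable queries, so it uses only positions that the family uses. When $\Gamma_t\le4rc/\rho$, the set $\Lambda_t$ of all positions used by predictable queries therefore has at most $16|V|rc/\rho^2$ elements.

Now stop the protocol one turn early. The speaker of turn $j-1$ knows $t$, having composed its last message. For each $v\in L_j$, she picks a position of $\varphi_{j,v}$ uniformly from those in $\Lambda_t$, or arbitrarily if there is none. These positions assemble into an array on the levels below $j$. With probability at least the right side of (A.1), this array is the lower part of a successful output. This proves (A.1).

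Suppose $\rho_r\ge1/2$, and let $j$ be the largest index with $\rho_j<24\cdot2^{-m}$. Applying (A.1) to the indices above $j$ gives $\rho_j\ge(2c)^{-\alpha}$, where $\alpha$ depends only on $r$ and $|V|$. Thus $(2c)^\alpha>2^m/24$. ∎

### Proof of Lemma 4

Part (b) is a weak form of the pointer-chasing bound of Nisan and Wigderson (1993). We include its proof because it shares most of its steps with that of (a).

If $r=1$, the bit $b$ is uniform and independent of the only speaker's input, so no protocol succeeds. Assume $r\ge2$.

Let $\pi_j$ be the $j$th message. After it is sent, let the holder of $T_j$ announce $z_j$. For $j\le r-1$, put

$$t_j=(\pi_1,z_1,\dots,\pi_{j-1},z_{j-1},\pi_j),\qquad\Delta_j=m-\operatorname{Ent}(z_j\mid t_j).$$

Each $t_j$ is a transcript of length at most $\Gamma=r(c+m)$, and $\Delta_1=0$.

Given $t_j$, both $z_j$ and whatever is said in turn $j+1$ depend only on the input of the holder of $T_j$. By (E4), they are jointly independent of $T_{j+1}$. Therefore

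$$\Delta_{j+1}=m-\operatorname{Ent}\big(T_{j+1}(z_j)\mid t_j,z_j\big)\qquad(j\le r-2).$$

In each step below we condition on $t_j=t$. We write $z=z_j$ and $T=T_{j+1}$, which are then independent, and denote their deficiencies by $\delta_t$ and $\gamma_t$. The mean of $\delta_t$ is $\Delta_j$, and the mean of $\gamma_t$ is at most $\Gamma$.

*Part (a), intermediate levels.* Take independent copies $z^1,\dots,z^n$ of $z$, independent of $T$. The predecessors of any copy span a space of dimension less than $n=m/2$. By (E1), the copy falls in that span with probability at most $(\delta_t+1)/n$. The expected rank of the copies is thus at least $n-\delta_t-1$.

For fixed copies of rank $k$, the map $T\mapsto(Tz^1,\dots,Tz^n)$ is linear onto a space of dimension $mk$. By (E2), its value has entropy at least $mk-\gamma_t$. Subadditivity gives

$$n\operatorname{Ent}(Tz\mid z)\ge m(n-\delta_t-1)-\gamma_t.$$

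Averaging over $t$ yields $\Delta_{j+1}\le2\Delta_j+2+\Gamma/n$. Consequently,

$$\Delta_{r-1}+1\le2^r(1+\Gamma/n). \tag{A.2}$$

*Part (a), last level.* Condition on $t_{r-1}=t$ and let $\hat b$ be the guess. For $\zeta\in\mathbb F_2^m$, put

$$w(\zeta)=\mathbb E\big[(-1)^{\hat b}\mathbf 1\{z=\zeta\}\mid t\big],$$

so that $|w(\zeta)|\le\Pr(z=\zeta\mid t)$. Call $\zeta$ *light* if this probability is at most $2^{-7n/4}$. There are fewer than $2^{7n/4}$ other values, and by (E1) their total probability is at most $4(\delta_t+1)/n$. Define

$$f(N)=\sum_{\zeta\text{ light}}w(\zeta)(-1)^{\zeta'^\top N\zeta''}.$$

Then $|f|\le1$. Since $N$ is independent of $(z,\hat b)$ given $t$,

$$\mathbb E\big[(-1)^{\hat b+b}\mid t\big]\le\mathbb E\big[|f(N)|\mid t\big]+4(\delta_t+1)/n. \tag{A.3}$$

We first bound $f$ at a *uniform* matrix $N$. Let $q$ be the largest even integer not exceeding $n^2/96$, and take $n$ large enough that $q\ge n$. In the expansion of $\mathbb E f^q$, only tuples with $\sum_{i\le q}\zeta_i'\zeta_i''^{\top}=0$ contribute.

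Fix the last $q-n$ members of the tuple, whose absolute weights sum to at most 1. For each of the first $n$ members, use $|w(\zeta_i)|\le2^{n/4}2^{-m}$. This gives

$$\mathbb E f^q\le2^{n^2/4}\max_B\Pr(Z'Z''^\top=B),$$

where $Z'$ and $Z''$ are independent uniform $n\times n$ matrices.

At most $2^{2nk}$ such matrices have rank at most $k$, so $\Pr(\operatorname{rank}Z'\le n/3)\le2^{-n^2/3}$. Given $Z'$ of rank $k>n/3$, the product is uniform over $2^{nk}$ matrices. The maximum is therefore at most $2\cdot2^{-n^2/3}$, and $\mathbb E f^q\le2\cdot2^{-n^2/12}$. By Markov's inequality,

$$\Pr(|f|>1/4)\le4^q\cdot2\cdot2^{-n^2/12}\le2^{-n^2/32}.$$

Now return to the conditional law of $N$. By (E1), $\mathbb E[|f(N)|\mid t]\le1/4+32(\gamma_t+1)/n^2$. Averaging (A.3) and using (A.2), we obtain

$$\mathbb E(-1)^{\hat b+b}\le\frac14+\frac{32(\Gamma+1)}{n^2}+2^{r+2}\Big(\frac1n+\frac{\Gamma}{n^2}\Big).$$

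Success with probability $3/4$ makes the left side at least $1/2$. Hence $\Gamma=\Omega(n^2)$, and so $c=\Omega(m^2)$.

*Part (b).* Suppose $\Gamma\le2^{n/2}$. By (E1), the values of $z$ with conditional probability above $2^{-n}$ have total probability at most $(\delta_t+1)/n$. By (E2), the deficiencies of the entries of the table $T$ sum to at most $\gamma_t$, and each is at most $m$.

Weighting these deficiencies by the law of $z$ and averaging over $t$ gives

$$\Delta_{j+1}\le2(\Delta_j+1)+2^{-n}\Gamma.$$

Thus $\Delta_{r-1}$ is bounded in terms of $r$. The same argument, applied to the one-bit entries of $T_r$, gives

$$1-\operatorname{Ent}(b\mid t_{r-1},z_{r-1})\le(\Delta_{r-1}+1)/n+2^{-n}\Gamma\longrightarrow0.$$

The guess is independent of $b$ given $(t_{r-1},z_{r-1})$, so its probability of success tends to $1/2$. For large $n$, success with probability $3/4$ therefore requires $\Gamma>2^{n/2}$. ∎
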